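# A Short Proof of the Iteration Bound for the Bicriteria Box Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a discrete bicriteria problem with integer objectives that are bounded below, the *box algorithm* of Hamacher, Pedersen and Ruzika covers the nondominated set by rectangles of area at most $\Delta$, each represented by a nondominated point. Their main theorem bounds the number of iterations by $\mathcal{O}(A/\Delta)$, where $A>\Delta$ is the area of the starting box.

We give a short, self-contained proof. The algorithm subdivides an interval, and it never creates a very short subinterval. The argument uses no estimate of how areas shrink and no rule for selecting the next box. It also covers the a priori version.

A separate count improves the bound for the a posteriori version to $3\sqrt{A/\Delta}$, which is the best possible order in the worst case.

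**Keywords:** Bicriteria optimization; nondominated set; representative system; box algorithm; bisection.

## 1 Introduction

We consider the discrete bicriteria optimization problem

$$\min\ f(x)=(f_1(x),f_2(x))\quad\text{s.t.}\quad x\in\mathcal X,$$

with $\mathcal X\neq\emptyset$ and $f:\mathcal X\to\mathbb Z^2$. A point $y$ *dominates* $y'\ne y$ if $y_1\le y_1'$ and $y_2\le y_2'$. The *nondominated set* $\mathcal Y_N$ consists of the points of $\mathcal Y:=f(\mathcal X)$ that no point of $\mathcal Y$ dominates.

Let $z^1$ and $z^2$ be the points of $\mathcal Y$ that lexicographically minimize $(y_1,y_2)$ and $(y_2,y_1)$, respectively. As in [5], we assume that they exist. Equivalently, $f_1$ and $f_2$ are bounded below.

Write $u\preceq v$ if $u_1\le v_1$ and $u_2\ge v_2$. The *box* with upper left corner $u$ and lower right corner $v$ is

$$R(u,v):=\{y\in\mathbb R^2: u\preceq y\preceq v\}.$$

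An empty box has width, height and area zero. The *starting box* $R(z^1,z^2)$ has width $W$, height $H$ and area $A=WH$.

A *$\Delta$-representation* is a finite family of boxes of area at most $\Delta$ that covers $\mathcal Y_N$. The lower right corners are its *representing points*. For $A\le\Delta$ the starting box alone is such a family, so we assume $0<\Delta<A$ throughout.

Hamacher, Pedersen and Ruzika [5] introduced two algorithms for this task. Their main result is the following.

> **[5, Theorem 3.1]** The a posteriori algorithm stops after $\mathcal O(A/\Delta)$ iterations with a $\Delta$-representation whose representing points are all nondominated.

Their proof has three steps:

1. A box is divided into five rectangles, of which three are eliminated.
2. The other two have at most half of the original area in total.
3. Because a largest box is always selected, all areas are at most $A/2^k$ after $2^k-1$ iterations.

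Their a priori algorithm is analysed by a further area computation.

Our proof replaces the first step by one short lemma and omits the other two. No box is higher than $H$, so a box that needs cutting is wider than $\Delta/H$. Cutting it in the middle leaves more than $\Delta/(2H)$ on either side of the cut, and an interval of length $W$ holds fewer than $2A/\Delta$ such pieces.

The algorithms and the dominance argument of Section 2 are due to [5]. Confining boxes to vertical strips is implicit in the a priori analysis there, and counting well separated points is a standard device. What we add is the use of these strips to analyse the a posteriori algorithm.

Closely related procedures bisect a largest box around the graph of a monotone function; see Novak [7] and Gaillard, Gerchinovitz and de Montbrun [4]. The method of [4] stops on the total area rather than the largest area. For continuous problems, Eichfelder and Warnow [3] compute box coverings, and Boffadossi, Leonesio and Fagiano [2] analyse greedy bisection by counting rounds, with another error measure. The bicriteria box algorithm is also the subject of Kuhn [6, Chapter 4], whose text we have not been able to compare with ours. No result of these works is assumed below.

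Section 2 contains the lemma on the scalarization, and Section 3 proves the theorems of [5] for both algorithms. Section 4, which is not needed for those proofs, sharpens the bound. Section 5 lists two open questions.

## 2 The lexicographic ε-constraint problem

Put $L:=z^1_1$ and $U:=z^2_1$. For real $\varepsilon\in[L,U]$, let $z(\varepsilon)$ be the image under $f$ of an optimal solution of

$$\operatorname{lex\,min}\ (f_2(x),f_1(x))\quad\text{s.t.}\quad f_1(x)\le\varepsilon,\ x\in\mathcal X. \tag{$P_\varepsilon$}$$

This point exists because the problem is feasible and its objectives are integral and bounded below. Clearly $z(L)=z^1$ and $z(U)=z^2$. Define also

$$p(\varepsilon):=\big(\lfloor\varepsilon\rfloor+1,\ z_2(\varepsilon)-1\big).$$

Both points depend only on $\lfloor\varepsilon\rfloor$, so we need not round $\varepsilon$ down as is done in [5].

**Lemma 2.1** *The point $z(\varepsilon)$ is nondominated, and every $y\in\mathcal Y_N$ satisfies*

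$$y\preceq z(\varepsilon)\ \text{ if } y_1\le\varepsilon,\qquad\quad p(\varepsilon)\preceq y\ \text{ if } y_1>\varepsilon .$$

**Proof:**
Write $z=z(\varepsilon)$. A point of $\mathcal Y$ dominating $z$ would be feasible for $P_\varepsilon$ and lexicographically better, so $z\in\mathcal Y_N$.

Since $z$ does not dominate $y$, the inequality $y_1>z_1$ implies $y_2<z_2$. If $y_1\le\varepsilon$, optimality gives $y_2\ge z_2$, hence $y_1\le z_1$. If $y_1>\varepsilon$, then $y_1>z_1$, hence $y_2<z_2$, and integrality gives $p(\varepsilon)\preceq y$. $\square$

## 3 The two box algorithms

### 3.1 Starting box and update

Every $y\in\mathcal Y_N$ lies in the starting box. Indeed, $y_1\ge z^1_1$ by definition, and then $y_2\le z^1_2$ because $z^1$ does not dominate $y$. Thus $z^1\preceq y$, and symmetrically $y\preceq z^2$.

For $L\le\alpha<\beta\le U$, define the *box of the interval* $[\alpha,\beta]$ by

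$$B[\alpha,\beta]:=R\big(p(\alpha),z(\beta)\big),\qquad\text{with } z^1 \text{ in place of } p(\alpha)\text{ if }\alpha=L .$$

The starting box is $B[L,U]$. The update of [5], which we call a *cut at $\varepsilon$*, solves $P_\varepsilon$ and replaces a box $R(u,v)$ by $R(u,z(\varepsilon))$ and $R(p(\varepsilon),v)$. For $\alpha<\varepsilon<\beta$, this says that

$$B[\alpha,\beta]\quad\text{is replaced by}\quad B[\alpha,\varepsilon]\ \text{ and }\ B[\varepsilon,\beta].$$

So the state of either algorithm is just a subdivision of $[L,U]$.

**Proposition 3.1** *The boxes of any subdivision $L=t_0<t_1<\dots<t_{n+1}=U$ cover $\mathcal Y_N$, and their lower right corners are nondominated. Moreover,*

$$B[\alpha,\beta]\subseteq[\alpha,\beta]\times[z_2(\beta),z_2(\alpha)], \tag{1}$$

*and no box is higher than $H$.*

**Proof:**
Given $y\in\mathcal Y_N$, take the least $j\ge0$ with $y_1\le t_{j+1}$. Lemma 2.1 gives $y\preceq z(t_{j+1})$, and also $p(t_j)\preceq y$ if $j>0$. If $j=0$, we use $z^1\preceq y$ instead. Hence $y\in B[t_j,t_{j+1}]$.

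Inclusion (1) is read off from the two corners. All points $z(\varepsilon)$ are nondominated by Lemma 2.1. They therefore lie in the starting box, so $z_2(\alpha)-z_2(\beta)\le H$. $\square$

**Remark** A cut may return a known point to the left of the current box. Then $R(u,z(\varepsilon))$ is empty, which needs no special treatment in our proofs. The pseudocode of [5] must also be read as giving this box area zero. For $\mathcal Y=\{(0,4),(4,0)\}$ and $\Delta=1$, the second cut produces $R((3,3),(0,4))$. Multiplying its two negative side lengths would give "area" $3$, and this box would be cut forever.

### 3.2 The a posteriori algorithm

> **Algorithm 1** (A posteriori algorithm of [5])
>
> 1. Compute $z^1$ and $z^2$, and start with the box $R(z^1,z^2)$.
> 2. While some box $R(u,v)$ has area greater than $\Delta$, cut it at $\varepsilon=(u_1+v_1)/2$.
> 3. Return the nonempty boxes and the set $Rep$ consisting of $z^1$, $z^2$ and all computed points $z(\varepsilon)$.

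In [5] a largest box is selected in Step 2. We allow any choice.

**Theorem 3.1** *Let $0<\Delta<A$. Algorithm 1 stops after $N<2A/\Delta-1$ iterations. It returns a $\Delta$-representation, and $Rep\subseteq\mathcal Y_N$.*

**Proof:**
A box $B[\alpha,\beta]$ that is cut has area greater than $\Delta$ and height at most $H$, so it is wider than $\Delta/H$. By (1), the cut through its middle lies in $[\alpha,\beta]$ at distance more than $\Delta/(2H)$ from both ends. Hence every interval that the algorithm creates is longer than $\Delta/(2H)$.

After $n\ge1$ iterations there are $n+1$ such intervals, of total length $W$. Therefore

$$n+1<\frac{2WH}{\Delta}=\frac{2A}{\Delta},$$

and the algorithm stops. At that moment all areas are at most $\Delta$. The boxes cover $\mathcal Y_N$ by Proposition 3.1, and $Rep\subseteq\mathcal Y_N$ by Lemma 2.1. $\square$

This proves the main theorem of [5]. The bound on the running time in [5, Corollary 3.3] follows, since each iteration solves one problem $P_\varepsilon$.

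### 3.3 The a priori algorithm

> **Algorithm 2** (A priori algorithm of [5])
>
> 1. Compute $z^1$ and $z^2$. Put $k=\lceil A/\Delta\rceil-1$ and $t_j=L+jW/(k+1)$ for $j=0,\dots,k+1$.
> 2. Solve $P_{t_1},\dots,P_{t_k}$.
> 3. Return the nonempty boxes $B[t_j,t_{j+1}]$ and $Rep=\{z(t_0),\dots,z(t_{k+1})\}$.

The next statement is [5, Theorem 3.2].

**Theorem 3.2** *Let $0<\Delta<A$. Algorithm 2 solves $\lceil A/\Delta\rceil-1$ problems $P_\varepsilon$. It returns a $\Delta$-representation, and $Rep\subseteq\mathcal Y_N$.*

**Proof:**
By Proposition 3.1, the boxes cover $\mathcal Y_N$ and each has area at most $H\cdot W/(k+1)\le\Delta$. Lemma 2.1 gives $Rep\subseteq\mathcal Y_N$. $\square$

## 4 Cardinality of the box representation

After $N$ iterations, Algorithm 1 has $|Rep|\le N+2$. So far we have used only that each box has height at most $H$. In fact, boxes of non-overlapping intervals have *total* height at most $H$. This follows from (1), because $z_2(\varepsilon)$ is nonincreasing in $\varepsilon$. In particular, the boxes of Algorithm 2 have total area at most $A/(k+1)$, which is [5, Proposition 3.3].

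For Algorithm 1, the same observation recovers the explicit bound in the proof of [5, Theorem 3.1] and also gives a bound of smaller order. Counting by generations, as we do here, is an idea from the theory of adaptive dyadic partitions that goes back to Birman and Solomjak [1].

**Theorem 4.1** *Let $\rho:=A/\Delta>1$.*

*a) For any order of selecting the boxes, the number $N$ of iterations of Algorithm 1 satisfies*

$$N+1\le 2^{\lceil\log_2\rho\rceil}\qquad\text{and}\qquad N+1<3\sqrt\rho .$$

*b) For each integer $M\ge2$ there is an instance with $A=M^2$ on which, for $1\le\Delta<A$, every $\Delta$-representation has more than $\frac12\sqrt\rho$ boxes.*

**Proof:**
a) The starting box has generation $0$, and cutting a box of generation $d$ produces two boxes of generation $d+1$. Let $n_d$ be the number of boxes of generation $d$ that are cut.

Each of the two new boxes has at most half the width of the old one, so boxes of generation $d$ have width at most $W/2^d$. Their intervals do not overlap, so their total area is at most $A/2^d$. Thus

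$$n_d\le2^d\qquad\text{and}\qquad n_d<\rho/2^d .$$

In particular $n_d=0$ whenever $2^d\ge\rho$, and summing $2^d$ over the other generations gives the first bound.

For the second, let $x$ be the power of two with $\sqrt\rho\le x<2\sqrt\rho$. Using $n_d\le 2^d$ when $2^d<x$ and $n_d<\rho/2^d$ otherwise, we obtain

$$N+1<x+\frac{2\rho}{x}\le3\sqrt\rho .$$

The last inequality is equivalent to $(x-\sqrt\rho)(x-2\sqrt\rho)\le0$.

b) Take $\mathcal Y=\{(i,M-i): i=0,\dots,M\}$. All its points are nondominated, and $A=M^2$. A box containing $s\ge1$ of them has width and height at least $s-1$. If its area is at most $\Delta$, then $s\le\sqrt\Delta+1\le2\sqrt\Delta$. Hence at least $(M+1)/(2\sqrt\Delta)>\frac12\sqrt\rho$ boxes are needed. $\square$

Since $N$ iterations produce at most $N+1$ boxes, the order $\sqrt{A/\Delta}$ in part a) cannot be improved.

## 5 Conclusion and further research

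Both box algorithms subdivide the range of the first objective. The a priori version is accurate because its intervals are short, and the a posteriori version stops early because its intervals are long. These two facts prove the theorems of [5]. Taking the total height into account shows that the a posteriori version needs only $\mathcal O(\sqrt{A/\Delta})$ iterations.

We leave two questions open. The first is which constant in front of $\sqrt{A/\Delta}$ is best among all algorithms that use the problems $P_\varepsilon$. The second is whether an equally short count exists for three or more objectives, where the nondominated points are no longer ordered by a single coordinate.
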